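# Unbiased Policy-Gradient Estimation Without a Recurrent State

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-gradient algorithms for partially observable Markov decision processes (POMDPs) accept a biased estimate of the gradient of the average reward, because the learner cannot recognize a recurrent state. Baxter and Bartlett (2001) suggested that this bias may be unavoidable. We show that it can be removed. We give an algorithm that watches one sample path, knows nothing about the hidden states or the mixing time, and returns an *exactly unbiased* estimate of the gradient, with finite variance and finite expected running time. It is correct under a rank condition that almost every finite POMDP satisfies. Asymptotically, its variance and running time are no larger than those of the usual biased estimate. The algorithm rests on a weighted stopping rule that makes the output of an unknown hidden Markov chain exactly stationary, in an expected time that we prove optimal up to a constant factor. When the rank $d$ is known, $O(d^3)$ consecutive outputs already give an unbiased estimate of the gradient direction, however slowly the chain mixes. Finally, without the rank condition, an unbiased estimate with finite $p$th moment, whose running time has finite $q$th moment, exists if and only if $1/p+1/(2q)>1$.

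## 1. Introduction

Stochastic gradient ascent works most simply when each update has the true gradient as its mean. In episodic reinforcement learning the likelihood-ratio method supplies such updates. A continuing task presents two obstacles. The gradient of the average reward is an expectation under the stationary distribution, which the system in general never reaches. It is also an infinite sum, since a control can influence rewards arbitrarily far ahead.

Both obstacles disappear if the learner can tell when the system returns to a fixed state. Under partial observability it usually cannot. Baxter and Bartlett (2001, Section 1.1.2) doubted that even the *direction* of the gradient could then be estimated without bias, and this doubt was their reason for studying the biased algorithm GPOMDP. In this paper we settle the question. Their doubt is justified for an estimator that must work on every POMDP with finite variance and finite expected running time. However, the obstruction lies in an explicit set of measure zero, and a single algorithm succeeds everywhere outside it.

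### 1.1 A Brief History of Unbiased Steady-State Estimation

#### 1.1.1 Estimates That Use the State

Regenerative methods cut the path at visits to a recognizable state (Glynn, 1990; Williams, 1992; Marbach & Tsitsiklis, 2001). Steady-state quantities are then functions of expectations over a cycle, and Blanchet, Glynn and Pei (2019) showed how to estimate such functions without bias. Asmussen, Glynn and Thorisson (1992), Lovász and Winkler (1995) and Propp and Wilson (1998) draw exact stationary samples from an unknown chain. They need to see the states and to know how many there are.

A more recent approach runs two coupled copies of the chain (Glynn & Rhee, 2014; Jacob, O'Leary & Atchadé, 2020). Wang and Rhee (2026) use it to estimate steady-state derivatives without bias, with finite variance and finite expected cost. Theirs is the closest guarantee to ours that we know of. It requires the transition density and a coupled simulator, so it is not available to an agent that only receives observations.

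#### 1.1.2 Estimates That Use Only the Output

Methods that do not see the state either discount the past (Kimura, Yamamura & Kobayashi, 1995; Baxter & Bartlett, 2001) or truncate it (Glynn, 1990). Recent work on off-policy evaluation (Hu & Wager, 2023) and on experiments with carry-over effects (Johari, Peng & Xing, 2025) also uses truncation. In each case a bias remains, and is bounded in terms of the mixing time.

### 1.2 Our Contribution

Let $\tau$ be the mixing time of the hidden chain. Let $d$ be the rank, and $\sigma$ the smallest nonzero singular value, of the Hankel matrix of the stationary output. These quantities and our rank condition (Assumption 2) are defined in Section 2. We prove the following.

1. An unknown hidden Markov chain can be *reset*. There is a stopping rule with a signed weight after which the weighted output is exactly stationary (Theorem 4). If the weight must have second moment at most 2, the optimal expected time is $\Theta(\tau\log(1/\sigma))$ for small $\sigma$ (Theorem 5).
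2. The gradient has an exactly unbiased estimate with all moments finite (Theorem 6). The parameters of the algorithm affect its variance and running time, but never its mean.
3. If $d$ is known, a fixed function of $50d^3$ consecutive outputs has as its mean a positive multiple of the gradient, from every starting state (Theorem 7).
4. Without the rank condition, the achievable moments are exactly those with $1/p+1/(2q)>1$ (Theorem 8). Finite variance and finite expected time are then incompatible, even for the direction and even with four states.

We borrow several ideas. The Hankel factorization comes from observable operator models and spectral learning (Jaeger, 2000; Hsu, Kakade & Zhang, 2012). Debiasing by randomizing a series is due to McLeish (2011) and Rhee and Glynn (2015), and Blanchet, Chen and Glynn (2015) apply it to Taylor series. Theorem 7 uses the theory of polynomial identities of matrices (Formanek, 1972; Razmyslov, 1973). That theory was applied to matrix product states by Navascués and Vértesi (2018), and to rewinding a quantum system of known dimension by Navascués (2018). The lower bound in Theorem 8 uses the identity behind the sequential information inequality of Wolfowitz (1947).

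## 2. The Estimation Problem

The POMDP has states $1,\dots,n$ and finitely many observations and controls. In state $X_t=i$ the learner receives reward $r(i)$ and sees $Y_t=y$ with probability $\nu_y(i)$. It chooses $U_t=u$ with probability $\mu_u(\theta,y)$, and the state moves according to the stochastic matrix $P(u)$. We fix $\theta\in\mathbb R^K$ and write $P$ for the resulting transition matrix of $(X_t)$.

**Assumption 1.** *$P$ is irreducible and aperiodic. The probabilities $\mu_u(\theta,y)$ are positive and differentiable in $\theta$.*

Let $\psi_t=\nabla\mu_{U_t}(\theta,Y_t)/\mu_{U_t}(\theta,Y_t)$, and let $B$ and $R$ bound $\|\psi_t\|$ and $|r(i)|$. Let $\pi$ be the stationary distribution, $e$ the vector of ones, and $\Pi=e\pi'$. The average reward is $\eta=\pi'r$, and (Baxter & Bartlett, 2001, Sections 4 and 6)

$$\nabla\eta=\sum_{t\ge0}\pi'\nabla P\,(P^t-\Pi)r=\sum_{t\ge0}\mathbf E_\pi[\psi_0\,r(X_{t+1})].\tag{1}$$

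A subscript on $\mathbf E$ gives the starting state or distribution. Inequalities between matrices and absolute values of matrices are entrywise. Logarithms have base 2. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|Z\|_p=(\mathbf E\|Z\|^p)^{1/p}$.

The (uniform) *mixing time* $\tau$ is the least $t\ge1$ with $|P^t-\Pi|\le\frac12\Pi$. Since $P^{k\tau}-\Pi=(P^\tau-\Pi)^k$,

$$|P^t-\Pi|\le2^{-\lfloor t/\tau\rfloor}\Pi\qquad(t\ge\tau).\tag{2}$$

The *output* at time $t$ is $A_t=(r(X_t),Y_t,U_t)$. A *rule* watches the output, tosses private coins, and returns a value $Z$ after an almost surely finite number $N$ of steps. The event $N=t$, and the value returned on it, depend only on the coins and $A_0,\dots,A_{t-1}$. A rule knows the policy. It cannot inspect, copy or restart the system.

For an output symbol $a$, define the matrix

$$M_a(i,j)=\Pr(A_t=a,\ X_{t+1}=j\mid X_t=i).$$

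Thus $\sum_aM_a=P$. For a word $w=a_1\cdots a_k$, possibly empty, put $M_w=M_{a_1}\cdots M_{a_k}$. Define

$$\mathcal V=\operatorname{span}\{M_we\},\qquad\mathcal N=\{f\in\mathcal V:\pi'M_wf=0\text{ for all }w\},\qquad d=\dim\mathcal V/\mathcal N.$$

Both spaces are invariant under every $M_a$, and $e,r\in\mathcal V$. If a real-valued rule is integrable from every state, then $i\mapsto\mathbf E_iZ$ is a convergent linear combination of the vectors $M_we$, so it lies in $\mathcal V$.

Up to normalization, $\pi'M_w$ is the belief state of a stationary observer who has just seen $w$. A nonzero element of $\mathcal N$ is therefore an effect of the starting state on the output that no belief state registers. Our rank condition says that such effects last at most one step.

**Assumption 2.** *$Pf=0$ for every $f\in\mathcal N$.*

**Proposition 1.** *Suppose Assumption 1 holds.*

*(a) If the matrix $[\nu_y(i)]$ has rank $n$, then Assumption 2 holds.*

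*(b) Fix any $n,\nu,\mu,r$, with at least two controls. For Lebesgue-almost every choice of the matrices $P(u)$ we have $\mathcal N=\{0\}$. If $r$ is not constant, then also $d=n$ for almost every choice.*

Part (b) includes systems with a single observation, two reward values and arbitrarily many states, in which no finite stretch of output reveals the state.

*Proof.* Summing $M_{(\rho,y,u)}/\mu_u(\theta,y)$ over the reward values $\rho$ shows that $\operatorname{diag}(\nu_y)P(u)$ lies in the span of the $M_a$. Summing over $y$ shows that $P(u)$ does too.

(a) The vectors $\nu_y$ span $\mathbb R^n$. Hence $f\in\mathcal N$ implies $\pi_i(P(u)f)_i=0$ for all $i$ and $u$. Each row of $P$ is a mixture of rows of the $P(u)$, so $Pf=0$.

(b) The determinant of the vectors $\pi'P(2)P(1)^k$, $0\le k<n$, is a rational function of the transition probabilities. It is nonzero when $P(1)$ is a cyclic shift and $P(2)$ sends every state to state 1. So it is nonzero almost everywhere, and there $\mathcal N=\{0\}$.

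Next, $\mathcal V$ contains $e,r,P(1)r,\dots,P(1)^{n-2}r$, whose determinant is a polynomial in $P(1)$. Every sufficiently small linear map of $\mathbb R^n/\mathbb Re$ is induced by a stochastic matrix. Choosing a map with $r$ as a cyclic vector shows that this polynomial is not identically zero. ∎

## 3. Expressing the Transient Through the Stationary Output

After $t$ steps, the remaining influence of the starting state is $P^t-\Pi$. In this section we express this matrix through quantities that can be estimated from stationary output.

Let $\omega_w=2^{-|w|-1}$. The operation READ draws a length $k\ge0$ with probability $2^{-k-1}$ and returns the next $k$ outputs. From state $i$, it returns $w$ and ends in state $j$ with probability $\omega_wM_w(i,j)$.

Let $\mathcal H$ be the Hilbert space with an orthonormal basis $(\delta_w)$ indexed by words. Define bounded maps $L:\mathbb R^n\to\mathcal H$ and $F:\mathcal H\to\mathbb R^n$ by

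$$(Lf)_w=\omega_w\pi'M_wf,\qquad F\delta_v=\omega_vM_ve.$$

The *Hankel matrix* is $H=LF$. Its entry $H_{wv}$ is the probability that two consecutive READs of the stationary process return $w$ and $v$, so $\|H\|\le1$. The range of $F$ is $\mathcal V$ and $\mathcal V\cap\ker L=\mathcal N$, so $H$ has rank $d$. Let $\sigma$ be its smallest nonzero singular value and $H^+$ its Moore–Penrose inverse.

**Proposition 2.** *Let $b,s,j\ge1$ be integers, and put*

$$\Lambda=L(P^b-\Pi)F,\qquad G=H^+(\Lambda H^+)^s.$$

*Under Assumptions 1 and 2, $(P^{sb+j}-\Pi)f=P^jFGLf$ for every $f\in\mathcal V$.*

*Proof.* Put $Q=FH^+L$ and $D=P^b-\Pi=(P^{b-1}-\Pi)P$. Both preserve $\mathcal V$. For $f=Fx$ we have $L(f-Qf)=Hx-HH^+Hx=0$, so $f-Qf\in\mathcal N$. By Assumption 2, $PQ=P$ and $DQ=D$ on $\mathcal V$. Therefore, on $\mathcal V$,

$$P^jFGL=P^jQ(DQ)^s=P^jD^s=P^{sb+j}-\Pi.\qquad∎$$

The exponent $s$ is important. For large $b$, the matrix $G$ contains $s$ small factors, and each can be estimated separately. The costs of these estimates add while their sizes multiply. The product is so small that it can be computed rarely, and reweighted, without harming the variance.

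We also need an unbiased estimate of $H^+$ that uses neither $d$ nor $\sigma$. For Sections 3 to 5, fix an integer $q\ge1$ and set

$$\ell=14q+2,\qquad s=10q+2.$$

In these sections $C$ denotes constants depending only on $q$ and on the order $p\ge1$ of the moment being bounded.

**Lemma 3.** *Draw $k\ge0$ with probability $\alpha_k\propto(k+1)^{-\ell}$, and let $n_k=(2k+2\ell+1)(k+1)^6$. From $n_k$ independent pairs $(w,v)$ with law $H$, one can compute a matrix $J$ with finitely many nonzero entries such that $\mathbf EJ=H^+$. Conditionally on any value of $k$, we have $\|J\|_p\le C\sigma^{-2\ell}$. Also, $\mathbf E\,n_k^{2q}<\infty$.*

*Proof.* The last claim holds because $n_k=O((k+1)^7)$.

Let $\Gamma=H'H$, and write $k=\ell k'+k''$ with $0\le k''<\ell$. For $0<x\le1$ we have $\sum_k\binom{k+\ell}{\ell}x^\ell(1-x)^k=1/x$. Hence

$$H^+=\sum_{k\ge0}\binom{k+\ell}{\ell}\big[\Gamma(I-\Gamma)^{k'}\big]^\ell(I-\Gamma)^{k''}H'.\tag{3}$$

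The $k$th term contains $2k+2\ell+1$ occurrences of $H$. Replace each by an average of $\delta_w\delta_v'$ over its own batch of $(k+1)^6$ pairs, and divide by $\alpha_k$. Call the result $J$. By independence, $\mathbf EJ=H^+$ once we have proved the moment bound.

We use the Marcinkiewicz–Zygmund inequality in the following form. An average of $n'$ independent copies of a Hilbert-space-valued variable of norm at most 2 is within $C/\sqrt{n'}$ of its mean in $L^p$. We apply it with the Frobenius norm, which dominates the operator norm. Each estimate of $\Gamma$ then has $L^p$ error at most $C(k+1)^{-3}$.

A bracket in (3) has at most $k+1$ factors, each of norm at most 1. Expanding the product of their independent estimates shows that the estimated bracket has $L^p$ error at most

$$\big(1+C(k+1)^{-3}\big)^{k+1}-1\le C(k+1)^{-2}.$$

The nonzero eigenvalues of $\Gamma$ lie in $[\sigma^2,1]$, so the true bracket has norm at most

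$$\sigma^{-2}\max_{0\le x\le1}x^2(1-x)^{k'}\le4\sigma^{-2}(k'+2)^{-2}\le C\sigma^{-2}(k+1)^{-2}.$$

The $\ell$ estimated brackets are independent, and the remaining factors together have norm at most $2^\ell$. Since $\binom{k+\ell}{\ell}/\alpha_k\le C(k+1)^{2\ell}$, the powers of $k+1$ cancel and the bound follows. ∎

## 4. Resetting a Hidden Markov Chain

Call a rule with real value $W$ an *exact reset* if

$$\mathbf E_i[Wf(X_N)]=\pi'f\qquad\text{for all }i\text{ and all }f\in\mathcal V.\tag{4}$$

If any integrable rule with value $Z$ is run immediately afterwards, then $\mathbf E_i[WZ]=\mathbf E_\pi Z$.

Proposition 2 suggests waiting $t$ steps and occasionally subtracting an estimate of $P^t-\Pi$. That estimate needs independent stationary samples, and so needs resets of its own. Algorithm 1 obtains them by calling itself with larger parameters. The growth of the parameters is what removes the need to know $\tau$ or $\sigma$.

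---

**Algorithm 1.** The RESET algorithm.

**Given:** integers $t,m\ge m_0$, where $m_0>s$ is a large enough constant depending only on $q$. Write $\varepsilon(m)=m^{1-s}$.

RESET$(t,m)$:

1. With probability $1-\varepsilon(m)$, wait $t$ steps and return $W=1/(1-\varepsilon(m))$.
2. Otherwise run CORRECT$(t,m)$, obtaining $V$, and return $W=-V/\varepsilon(m)$.

CORRECT$(t,m)$:

1. Set $b=\lfloor(t-1)/s\rfloor$. Draw $k_0,\dots,k_s$ independently as in Lemma 3. Set $S=1+2sm^4+\sum_{i=0}^sn_{k_i}$.
2. Wait $t-sb$ steps and READ a word $v_*$.
3. Collect $S-1$ pairs of words. For each pair, run RESET$(tS,S)$, READ $w$, pause, and READ $v$. The pause lasts $0$ steps for the first $\sum_in_{k_i}$ pairs and $b$ steps for the others.
4. From the pairs with pause $0$, compute $J_0,\dots,J_s$ as in Lemma 3.
5. Group the other pairs in twos. From each group $(w,v),(\tilde w,\tilde v)$ form $\delta_w(\delta_v-\delta_{\tilde v})'$. Average these in batches of $m^4$ to obtain $\hat\Lambda_1,\dots,\hat\Lambda_s$.
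6. Run RESET$(tS,S)$ once more and READ a word $w_*$.
7. Let $\hat G=J_0\hat\Lambda_1J_1\cdots\hat\Lambda_sJ_s$. Return $V=\hat G_{v_*w_*}W_1\cdots W_S$, where $W_1,\dots,W_S$ are the values of the inner calls to RESET.

---

Call the pair $(t,m)$ *$p$-large* if

$$m\ge C_p\sigma^{-4\ell}\qquad\text{and}\qquad t\ge3s\tau\log m,\tag{5}$$

where $C_p$ is a large enough constant depending only on $p$ and $q$.

**Theorem 4.** *Under Assumptions 1 and 2, the following hold for all $t,m\ge m_0$.*

*(a) The running times depend only on the coins. RESET satisfies $\|N-t\|_q\le t/m$, and CORRECT satisfies $\|N\|_q\le Ctm^8$.*

*(b) $W$ and $V$ have finite moments of all orders. If $(t,m)$ is $p$-large, then for all $i,j$,*

$$\mathbf E_i[|W|^p;X_N=j]\le(1+1/m)\pi_j,\qquad\mathbf E_i[|V|^p;X_N=j]\le3m^{-sp}\pi_j.\tag{6}$$

*(c) RESET is an exact reset, and $\mathbf E_i[Vf(X_N)]=((P^t-\Pi)f)_i$ for all $f\in\mathcal V$.*

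Part (c) does not assume (5). The reset is exact even when $t$ is far below the mixing time.

*Proof.* **Running time.** All branching and all lengths are decided by coins. Suppose each inner call lasts at most $2tS$ in $L^q$. Given $S$, CORRECT makes $S$ such calls and $2S$ READs, and waits for at most $tS$ further steps. Its duration is therefore at most $CtS^2$ in conditional $L^q$. Lemma 3 gives $\|S\|_{2q}\le Cm^4$, so the unconditional bound is $Ctm^8$. Since $\varepsilon(m)^{1/q}\le m^{-10}$, RESET then satisfies

$$\|N-t\|_q\le Ctm^{-2}\le t/m,$$

and in particular $\|N\|_q\le2t$.

To justify the supposition, let calls nested more than $D$ levels deep take no time. Induction on $D$ gives $\|N\|_q\le2t$ for all $t,m$, and monotone convergence removes the truncation. Each call to RESET uses at least one step outside its inner calls to RESET, so the total number of calls is almost surely finite. This proves (a).

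**An idealized run.** Let $\mathbf E^*$ refer to a run of CORRECT in which each inner call returns 1 and redraws the hidden state from $\pi$. Given $\mathbf k=(k_0,\dots,k_s)$, the word $v_*$, the $S-1$ pairs, and $(w_*,X_N)$ are then independent, and $X_N$ has law $\pi$.

The factors of $\hat G$ are independent, with $\mathbf E^*J_i=H^+$ and $\mathbf E^*\hat\Lambda_i=\Lambda$. Thus $\mathbf E^*\hat G=G$. For $f\in\mathcal V$, Proposition 2 gives

$$\mathbf E_i^*[\hat G_{v_*w_*}f(X_N)]=(P^{t-sb}FGLf)_i=((P^t-\Pi)f)_i.\tag{7}$$

We always have $\|\hat\Lambda_i\|\le2$. By Lemma 3, $\mathbf E^*[\|\hat G\|^p\mid\mathbf k]$ is therefore bounded uniformly in $\mathbf k$.

Now let $(t,m)$ be $p$-large. Then $\lfloor b/\tau\rfloor\ge t/(s\tau)-1\ge2\log m$, so (2) gives $|P^b-\Pi|\le m^{-2}\Pi$. The absolute values of the entries of $\Lambda$ then sum to at most $m^{-2}$. Adding the sampling error gives $\|\hat\Lambda_i\|_p\le Cm^{-2}$. By the choice of $C_p$,

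$$\mathbf E^*[\|\hat G\|^p\mid\mathbf k]^{1/p}\le(C\sigma^{-2\ell})^{s+1}(Cm^{-2})^s\le m^{-s}.\tag{8}$$

**Moments.** Let $\mathsf K_p(t,m)$ be the matrix with entries $\mathbf E_i[|W|^p;X_N=j]$. An inner call affects the rest of CORRECT only through its value and its final state. Given $\mathbf k$, the Markov property therefore writes $\mathbf E_i[|V|^p;X_N=j]$ as a sum of nonnegative terms, indexed by words and intermediate states. Each term contains one entry of $\mathsf K_p(tS,S)$ for each inner call. The idealized run has $\Pi$ in place of this matrix. Consequently,

$$\mathsf K_p(tS,S)\le\gamma\Pi\quad\Longrightarrow\quad\mathbf E_i[|V|^p;X_N=j\mid\mathbf k]\le\gamma^S\,\mathbf E^*[\|\hat G\|^p\mid\mathbf k]\,\pi_j.\tag{9}$$

If $(t,m)$ is $p$-large, then so is $(tS,S)$. Suppose the inner calls satisfy the first bound in (6). Then (8) and (9), with $\gamma=1+1/S$, give the second bound in (6). Writing $\varepsilon=\varepsilon(m)$, we obtain

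$$\mathsf K_p(t,m)\le(1-\varepsilon)^{1-p}P^t+3\varepsilon^{1-p}m^{-sp}\Pi\le\big[(1-\varepsilon)^{1-p}(1+m^{-2})+3\varepsilon m^{-p}\big]\Pi.$$

For $m\ge C_p$ this is at most $(1+1/m)\Pi$. To justify the supposition, let calls nested more than $D$ levels deep return 0. This multiplies $W$ by the indicator that no such call occurs. Induction on $D$ and monotone convergence prove (6).

For general $(t,m)$, choose $S_0$ such that $(tS,S)$ is $p$-large for every $t\ge1$ and $S\ge S_0$. By (9), the draws with $S\ge S_0$ contribute a finite amount to $\mathbf E_i|V|^p$. Since $S>m$, this proves finiteness when $m\ge S_0$. For smaller $m$ we use downward induction on $m$, for all $t$ at once. Only finitely many draws have $m<S<S_0$. For these, $\mathsf K_p(tS,S)$ is finite by the induction hypothesis. As $\pi>0$, (9) applies with some finite $\gamma$. This proves (b).

**Exactness.** Let $\mathsf K(t,m)$ be the matrix with entries $\mathbf E_i[W;X_N=j]$. Let $\beta$ be the least number such that

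$$\max_i\big|((\mathsf K(t,m)-\Pi)f)_i\big|\le\beta\,\pi'|f|$$

for all $f\in\mathcal V$ and all 1-large $(t,m)$. By (6), $\beta\le3$. We show that $\beta=0$.

Fix a 1-large $(t,m)$, a vector $f\in\mathcal V$, and $\mathbf k$. Given $\mathbf k$, the matrix $\hat G$ is bounded. For $0\le j\le S$, let $a_j$ be the expectation of $Vf(X_N)$ when the first $j$ inner calls are real and the others are idealized.

To compare $a_j$ with $a_{j-1}$, condition on everything before the $j$th call. Let $g(x)$ be the expectation of $\hat G_{v_*w_*}f(X_N)$ if that call ends in state $x$ and all later calls are idealized. We claim that $g\in\mathcal V$.

- If $j<S$, then $x$ affects only the next pair of words. So $g$ is a convergent combination of vectors $M_wM_ve$ or $M_wP^bM_ve$.
- If $j=S$, then $g=\sum_w\omega_w\hat G_{v_*w}M_wf$.

The real call applies $\mathsf K(tS,S)$ to $g$, and the idealized call applies $\Pi$. Hence

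$$|a_j-a_{j-1}|\le\beta\,\mathbf E\big[|W_1\cdots W_{j-1}|\,\pi'|g|\big]\le3\beta\,\mathbf E^*\big[\|\hat G\|\,|f(X_N)|\big]\le3\beta m^{-s}\pi'|f|.$$

Here all expectations are conditional on $\mathbf k$. The middle step is the comparison used for (9), and the last step is (8).

Sum over $j$, average over $\mathbf k$, and use (7). Since $\mathbf ES\le Cm^4$ and $m\ge m_0$,

$$\big|\mathbf E_i[Vf(X_N)]-((P^t-\Pi)f)_i\big|\le3\beta m^{-s}(\mathbf ES)\,\pi'|f|\le\tfrac12\beta\,\pi'|f|.$$

By the definition of RESET,

$$\mathbf E_i[Wf(X_N)]=(P^tf)_i-\mathbf E_i[Vf(X_N)].$$

Thus $\beta\le\beta/2$, so $\beta=0$. This proves (c) for 1-large pairs.

For any $(t,m)$, if the inner calls are exact then $a_j=a_{j-1}$ for all $j$, and (c) follows from (7). The inner calls with $S\ge S_0$ are exact by what we have just proved. Downward induction on $m$ covers the others, as before. ∎

Suppose bounds $\tau\le\tau_0$ and $\sigma\ge\sigma_0$ are known. Taking $q=1$ and the smallest parameters allowed by (5) with $p=2$ gives an exact reset with $\mathbf EW^2\le2$ and

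$$\mathbf EN=O\big(\tau_0\log(2/\sigma_0)\big).$$

The implied constant is absolute. The next theorem shows that this order is optimal for small $\sigma_0$, even among rules whose stopping time depends on the output.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $\tau_0\ge1$ be an integer and let $0<\sigma_0\le c\tau_0^{-12}$. Suppose a rule is an exact reset with $\max_i\mathbf E_iW^2\le2$ on every two-state POMDP that satisfies Assumptions 1 and 2, $\tau\le\tau_0$ and $\sigma\ge\sigma_0$. Then on one such POMDP, $\max_i\mathbf E_iN\ge c\tau_0\log(1/\sigma_0)$.*

The proof is in Appendix A.

## 5. Estimating the Gradient Without Bias

The usual estimate with an eligibility trace truncated after $h$ terms is

$$\Delta=\frac1{T-h+1}\sum_{t=h}^Tr(X_t)\sum_{k=t-h}^{t-1}\psi_k.\tag{10}$$

Its stationary mean is the sum of the terms $t<h$ in (1). Algorithm 2 uses RESET to remove the effect of the starting state, and CORRECT to restore the missing terms.

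---

**Algorithm 2.** The unbiased gradient algorithm.

**Given:** the policy $\mu(\theta,\cdot)$, integers $m\ge m_0$ and $T\ge h\ge m_0$, and the output of the POMDP from an unknown starting state.

1. Run RESET$(h,m)$, obtaining $W$.
2. Compute $\Delta$ from the next $T+1$ outputs.
3. Select at most one integer $t\ge h$, choosing $t$ with probability $\varepsilon(mt)$. If none is selected, set $D=0$.
4. If $t$ is selected, observe one output and record its score $\psi$. Run CORRECT$(t,mt)$, obtaining $V$. Observe one more output and record its reward $\rho$. Set $D=\psi V\rho/\varepsilon(mt)$.
5. Return $Z=W(\Delta+D)$.

---

Write $\operatorname{sd}(Z)=\|Z-\mathbf EZ\|_2$.

**Theorem 6.** *Under Assumptions 1 and 2, for every starting state $i$ and every admissible choice of $m,h,T$, Algorithm 2 satisfies*

$$\mathbf E_iZ=\nabla\eta,\qquad\mathbf E_i\|Z\|^p<\infty\ \text{ for all }p\ge1.$$

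*Its running time depends only on the coins, and satisfies $\mathbf EN^q<\infty$ and $\mathbf EN\le T+2h+2$. If moreover $m\ge C_2\sigma^{-4\ell}$ and $h\ge3s\tau\log(mh)$, then*

$$\operatorname{sd}_i(Z)\le(1+1/m)\operatorname{sd}_\pi(\Delta)+\frac{2BRh}{\sqrt m}.\tag{11}$$

For example, take $m=T^2$ and $h=\lceil\log^2T\rceil$, a choice that needs no knowledge of the POMDP. Then $\mathbf EN=T+O(\log^2T)$, and (11) holds for all large $T$ with a last term of order $T^{-1}\log^2T$. This is negligible on the scale $T^{-1/2}$ of sampling error. Also, since the estimate is unbiased from every state, the errors of successive runs along one path form a martingale difference sequence.

*Proof.* By Theorem 4(a), the duration of step 4 has $q$th moment at most

$$\sum_{t\ge h}(mt)^{-10q-1}\big(2+Ct(mt)^8\big)^q\le C\sum_{t\ge h}(mt)^{-q-1}\le1.$$

Step 1 lasts at most $2h$ in $L^q$, and step 2 lasts $T+1$ steps. This proves the claims about $N$.

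The pair $(t,mt)$ is $p$-large for all but finitely many $t$. By (6), each such $t$ contributes at most

$$3(BR)^p\varepsilon(mt)^{1-p}(mt)^{-sp}=3(BR)^p\varepsilon(mt)(mt)^{-p}\tag{12}$$

to $\mathbf E\|D\|^p$, from any state. The remaining terms are finite by Theorem 4(b). So $D$ has all moments. By the Markov property at the end of step 1, so does $Z$.

By (4), $\mathbf E_iZ=\mathbf E_\pi[\Delta+D]$, where steps 2 to 4 are started from $\pi$. In that case step 4 also starts from $\pi$. Since $r\in\mathcal V$, Theorem 4(c) gives

$$\mathbf E_\pi D=\sum_{t\ge h}\pi'\nabla P\,(P^t-\Pi)r.$$

These are exactly the terms of (1) missing from $\mathbf E_\pi\Delta$. Hence $\mathbf E_iZ=\nabla\eta$.

Under the additional hypotheses, $(h,m)$ and all the pairs $(t,mt)$ with $t\ge h$ are 2-large. Put $g=\mathbf E_\pi\Delta$, so that $\|g\|\le BRh$, and write

$$Z-g=W(\Delta-g)+(W-1)g+WD.$$

By (6), the first term has $L^2$ norm at most $(1+1/m)^{1/2}\operatorname{sd}_\pi(\Delta)$. Since $\mathbf EW=1$ and $\mathbf EW^2\le1+1/m$, the second has norm at most $BRh/\sqrt m$. By (6) and (12), the third has norm at most $BR/\sqrt m$. Now (11) follows from $\operatorname{sd}_i(Z)\le\|Z-g\|_2$. ∎

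## 6. Estimating the Gradient Direction From a Fixed Window

Algorithm 2 has an unbounded running time. If $d$ is known and only the direction is wanted, a bounded window suffices. Its length does not depend on the mixing time. Recall from Proposition 1 that typically $d=n$.

**Theorem 7.** *Fix the policy, the finite output alphabet, and $d\ge1$. There is a function $\Phi$ of $50d^3$ consecutive outputs with the following property. For every POMDP of rank $d$ satisfying Assumptions 1 and 2, there is a number $\kappa>0$ such that*

$$\mathbf E_i\Phi=\kappa\nabla\eta\qquad\text{for every starting state }i.$$

*Proof.* Identify a noncommutative polynomial $\sum_w\phi_ww$ in the output symbols with the statistic $\sum_w\phi_w\mathbf 1\{\text{the output begins with }w\}$. Its vector of expectations is obtained by *evaluating* the polynomial at $a=M_a$ and applying the result to $e$. Put

$$\mathbf p=\sum_aa,\qquad\mathbf g=\sum_a\psi(a)\,a,\qquad\mathbf r=\sum_ar(a)\,a,$$

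where $\psi(a)$ and $r(a)$ are the score and reward determined by $a$. These evaluate to $P$, to $\nabla P$, and to a matrix that sends $e$ to $r$. Until the last paragraph, we evaluate on the $d$-dimensional space $\mathcal V/\mathcal N$.

On this space $P^t\to\Pi$, which has rank one. So $P$ has characteristic polynomial $(z-1)\chi(z)$ with $\chi(1)\ne0$. The Cayley–Hamilton theorem gives $\chi(P)=P^t\chi(P)$ for all $t$, and hence $\chi(P)=\chi(1)\Pi$.

The vectors $M_ve$ span $\mathcal V/\mathcal N$, and the functionals $\pi'M_w$ span its dual. Words of length less than $d$ suffice in both cases, since each span grows strictly with the length until it stabilizes. The operators $M_v\Pi M_w$ with such words span the full matrix algebra. Since $\Pi$ is a polynomial in $P$ of degree less than $d$, the $M_w$ with $|w|\le3d$ also span this algebra.

Let $D=d^2$, and consider the Capelli polynomial

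$$c(x;y)=\sum_{\gamma\in\mathfrak S_D}\operatorname{sgn}(\gamma)\,y_0x_{\gamma(1)}y_1\cdots x_{\gamma(D)}y_D.$$

It is multilinear, and alternating in the $D$ arguments $x_k$. The matrix algebra has dimension $D$. Applying one linear map of that algebra to all the $x_k$ therefore multiplies $c$ by the determinant of the map. For left multiplication by $z-P$, this determinant is $(z-1)^d\varphi(z)$, where

$$\varphi(z)=\chi(z)^d=\sum_k\varphi_kz^k,\qquad\varphi(P)=\varphi(1)\Pi.$$

Let $\xi=(x;y)$ be a tuple of words of length at most $3d$, and let $c_\xi$ be the evaluation of $c(x;y)$. Regard $c((z-\mathbf p)x_1,\dots,(z-\mathbf p)x_D;y)$ as a polynomial in the commuting variable $z$. Divide it by $(z-1)^d$, and write the quotient as $\sum_kz^k\mathbf c_{\xi,k}$. Division by a monic scalar polynomial commutes with evaluation, so $\mathbf c_{\xi,k}$ evaluates to $\varphi_kc_\xi$. Thus the unknown numbers $\varphi_k$ are produced by polynomials that do not depend on the POMDP.

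It follows that

$$\mathbf a_\xi=\sum_k\mathbf p^k\mathbf c_{\xi,k}\qquad\text{and}\qquad\mathbf b_\xi=\sum_k\mathbf c_{\xi,k}\mathbf p^k$$

evaluate to $\varphi(1)\Pi c_\xi$ and $\varphi(1)c_\xi\Pi$. Summing over all pairs of tuples, define

$$\Phi_0=\sum_{\xi,\zeta}\mathbf a_\xi\mathbf b_\zeta\sum_k\mathbf c_{\xi,k}\,\mathbf b_\zeta\,\mathbf g\sum_{t<k}\mathbf p^t\,\mathbf r.$$

We have $\nabla P\,\Pi=0$ and $\sum_{t<k}(P^t-\Pi)=\sum_{t\ge0}(P^t-\Pi)(I-P^k)$. Also, $\sum_k\varphi_k(I-P^k)=\varphi(1)(I-\Pi)$. With (1), these identities give

$$\sum_k\varphi_k\,\pi'\nabla P\sum_{t<k}P^tr=\varphi(1)\nabla\eta.$$

So the evaluation of $\Phi_0$, applied to $e$, is $e$ times $\kappa\nabla\eta$, where

$$\kappa=\varphi(1)^4\sum_{\xi,\zeta}(\pi'c_\xi c_\zeta e)^2.$$

To see that $\kappa>0$, let $x_k=E_{i_kj_k}$ run through the matrix units. Take $y_0=E_{i\,i_1}$, $y_D=E_{j_D\,j}$, and $y_k=E_{j_ki_{k+1}}$ for $0<k<D$. Only the identity permutation contributes, so $c(x;y)=E_{ij}$. By multilinearity, the $c_\xi$ span the full matrix algebra. The bilinear form $(c,\tilde c)\mapsto\pi'c\tilde ce$ equals 1 at $(I,I)$, so it cannot vanish on all pairs $(c_\xi,c_\zeta)$.

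Finally, set $\Phi=\mathbf p\,\Phi_0$. On $\mathcal V$, each coordinate of the identity for $\Phi_0$ holds up to an element of $\mathcal N$. The leading factor $P$ removes this element by Assumption 2. Each $\mathbf c_{\xi,k}$ has degree at most $3d(2D+1)+D\le10d^3$, so $\Phi$ has degree at most $40d^3+3D+3\le50d^3$. ∎

## 7. Unbiased Estimation Without the Rank Condition

We now ask what remains possible under Assumption 1 alone.

**Theorem 8.** *Let $p\ge1$ and $q>0$ be real numbers.*

*(a) If $1/p+1/(2q)>1$, there is a rule such that $\mathbf E_iZ=\nabla\eta$, $\mathbf E_i\|Z\|^p<\infty$ and $\mathbf E_iN^q<\infty$, for every POMDP satisfying Assumption 1 and every $i$.*

*(b) If $1/p+1/(2q)\le1$, no such rule exists. This remains true for one fixed policy and a family of four-state POMDPs with $\tau=1$, even if $\mathbf E_iZ$ need only be a positive multiple of $\nabla\eta$. The multiple may depend on the POMDP and on $i$.*

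Finite variance with finite expected time is the boundary case $p=2$, $q=1$, which falls under (b). Assumption 2 therefore cannot be dropped from Theorem 6.

*Proof.* (a) For $k\ge7$, let $\Delta_k$ be the estimate (10) with $T=2^k$ and $h=k^2$, computed from the start of the path. Put $\Delta_6=0$. In this part, implied constants may depend on $p$ and on the POMDP.

Each term of the outer sum in (10) is $O(h)$ and depends on a window of $h+1$ steps. Reveal the states and outputs one step at a time. By (2), each step changes the conditional expectation of the sum by $O(h^2)$. Azuma's inequality gives $\|\Delta_k-\mathbf E_i\Delta_k\|_p=O(h^2T^{-1/2})$. By (1) and (2), the bias is $O(h/T+2^{-h/\tau})$. Thus

$$\|\Delta_k-\nabla\eta\|_p=O(k^42^{-k/2}).$$

The hypothesis lets us choose $a>q$ with $a(p-1)<p/2$. Following Rhee and Glynn (2015), draw $k\ge7$ with probability $\alpha_k\propto2^{-ak}$ and return $(\Delta_k-\Delta_{k-1})/\alpha_k$. The series $\sum_k\alpha_k2^{kq}$ and $\sum_k\alpha_k^{1-p}k^{4p}2^{-kp/2}$ converge, which gives the two moments. The mean telescopes to $\nabla\eta$.

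(b) **The family.** The states are pairs $(x,\rho)\in\{\pm1\}^2$, with reward $\rho$. There is one observation. The controls are $u\in\{\pm1\}^2$, with $\mu_u(\theta)\propto\exp(\theta'u)$, and we work at $\theta=0$. The parameters of the family are $\alpha\in[-\frac12,\frac12]$ and $\lambda\in(0,\frac12)$.

Given $x_t$, a transition draws $(\xi_t,x_{t+1})\in\{\pm1\}^2$ with probability

$$\frac{1+\alpha\xi_t}{4}\Big(1+\frac{x_t(\xi_t-\alpha)}4+\lambda x_tx_{t+1}\Big).$$

The next reward is $u_1$ or $u_2\xi_t$, according to a fair coin. At $\theta=0$ the transition probabilities are $(1+\lambda x_tx_{t+1})/4$, so $\tau=1$. The stationary mean of $\xi_t$ is $\alpha$ for every $\theta$. Hence

$$\eta(\theta)=\tfrac12(\tanh\theta_1+\alpha\tanh\theta_2),\qquad\nabla\eta=\tfrac12(1,\alpha).$$

By induction on $t$, the probability of $(\xi_0,\dots,\xi_{t-1},x_t)$ given $x_0$ is

$$\frac12\Big(1+\frac{x_0}4\sum_{k<t}\lambda^k(\xi_k-\alpha)+\lambda^tx_0x_t\Big)\prod_{k<t}\frac{1+\alpha\xi_k}2.$$

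Let $\mathbf E^\alpha$ denote expectation when the $\xi_k$ are independent with mean $\alpha$. Relative to that law, the true law of the sequence $(\xi_k)$ has the bounded density

$$1+\frac{x_0}4\sum_{k\ge0}\lambda^k(\xi_k-\alpha).\tag{13}$$

**The constraint from the starting state.** Suppose a rule $(Z,N)$ has the properties in question. Fix the initial reward to be 1, and count the controls and the fair coins among the rule's own coins. Then $N$ is a stopping time for the filtration $\mathcal F_t$ generated by the coins and $\xi_0,\dots,\xi_{t-1}$, and $Z$ is $\mathcal F_N$-measurable.

Put $f(\alpha)=\mathbf E^\alpha Z$. Averaging (13) over $x_0=\pm1$ gives

$$\mathbf E^\alpha[\|Z\|^p+N^q]<\infty,\qquad f_1(\alpha)>0,\qquad f_2(\alpha)=\alpha f_1(\alpha).\tag{14}$$

The variable $Z_2-\alpha Z_1$ has mean zero from both starting states. Subtracting the two cases gives

$$\sum_k\lambda^k\,\mathbf E^\alpha[(Z_2-\alpha Z_1)(\xi_k-\alpha)]=0\qquad(0<\lambda<\tfrac12).$$

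The coefficients are bounded and do not depend on $\lambda$, so they all vanish. Let $\Sigma_t=\sum_{k<t}(\xi_k-\alpha)$. By optional stopping, $\mathbf E^\alpha[(Z_2-\alpha Z_1)\Sigma_{N\wedge t}]=0$ for every $t$.

The hypothesis implies that $p>1$ and that the conjugate exponent $p^*$ is at most $2q$. The martingale $\Sigma$ has bounded increments, so the Burkholder–Davis–Gundy inequality gives

$$\Big\|\sup_t|\Sigma_{N\wedge t}|\Big\|_{p^*}\le C\|N^{1/2}\|_{p^*}<\infty,\tag{15}$$

with $C$ depending only on $p$. By Hölder's inequality and dominated convergence,

$$\mathbf E^\alpha[(Z_2-\alpha Z_1)\Sigma_N]=0.\tag{16}$$

**Differentiating in $\alpha$.** Splitting according to the value of $N$ writes $\mathbf E^\alpha[\|Z\|^p+N^q]$ as a sum of nonnegative polynomials in $\alpha$. It is therefore lower semicontinuous, and it is finite by (14). By Baire's theorem it is bounded on some interval $I$.

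The polynomial $\mathbf E^\alpha[Z;N=t]$ has derivative $\mathbf E^\alpha[Z\Sigma_t;N=t]/(1-\alpha^2)$. By (15) and Hölder's inequality, the sum over $t$ of the norms of these derivatives is bounded on $I$. Fubini's theorem then shows that $f$ is Lipschitz on $I$, with

$$\frac{df}{d\alpha}=\frac{\mathbf E^\alpha[Z\Sigma_N]}{1-\alpha^2}\qquad\text{almost everywhere.}$$

By (16), $df_2/d\alpha=\alpha\,df_1/d\alpha$ almost everywhere on $I$. Differentiating $f_2=\alpha f_1$ now gives $f_1=0$ almost everywhere on $I$, which contradicts (14). ∎

In this family the hidden bit $x$ lies in $\mathcal N$, and $Px=\lambda x$. It disturbs the early output, but the stationary output carries no information about how long the disturbance lasts. Assumption 2 excludes disturbances of this kind.

## 8. Conclusion

We have shown that unbiased policy-gradient estimation does not require a recognizable recurrent state. It is enough that the effects of the starting state can be learned from the stationary output. This holds for almost every finite POMDP, and one algorithm then gives the exact gradient in expectation at asymptotically no extra sampling cost. Without that condition, the limit of what is possible is the line $1/p+1/(2q)=1$. The reset does not involve the policy, so it also gives unbiased steady-state estimates for any finite hidden Markov chain satisfying our assumptions.

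We have not tried to make the algorithms practical. The constants and exponents are large, the rare corrections need far more storage than GPOMDP, and poorly chosen parameters can give a very large variance. The factor $\kappa$ in Theorem 7 can be extremely small. It remains open whether exactness can be achieved with storage comparable to that of GPOMDP, and what replaces Assumption 2 when the Hankel matrix has infinite rank.

## Appendix A. Proof of Theorem 5

Let $\gamma=(32\sigma_0)^{1/3}$, which is below $1/2$ if $c$ is small. Let $\gamma\le\lambda\le2^{-1/\tau_0}$. Take states $\pm1$, one control, zero rewards, and $P_{ij}=(1+\lambda ij)/2$, so that $\tau\le\tau_0$. Start in state 1. We compare two models with observations $y=\pm1$.

- In the *informative* model, $\nu_y(i)=(1+\gamma iy)/2$. Then $\mathcal V=\mathbb R^2$, and Assumption 2 holds by Proposition 1(a). The submatrix of $H$ indexed by one-letter words has entries $(1+\gamma^2\lambda y\tilde y)/64$ and singular values $1/32$ and $\gamma^2\lambda/32$. Since $H$ has rank at most 2, $\sigma\ge\gamma^3/32=\sigma_0$.
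- In the *blind* model, $\nu_y(i)=1/2$. Then $\mathcal V=\mathbb Re$, $\mathcal N=\{0\}$ and $\sigma\ge1/4$.

The hypothesis applies to both. Let $\mathbf E$ refer to the blind model, and put $t=\max(\mathbf EN,\tau_0)$. We may assume that $t$ is finite. In the blind model, $(W,N)$ is independent of the hidden path and its law does not depend on $\lambda$. Hence $\mathbf E[WX_N]=\mathbf E[W\lambda^N]$. Exactness gives $\mathbf EW=1$. In the informative model, exactness says that $WX_N$ has mean zero.

Couple the two models so that they share the hidden path and the coins, and their observations differ independently with probability $\gamma/2$ at each step. The two runs then differ with probability at most $\gamma t/2$. By the Cauchy–Schwarz inequality,

$$|\mathbf E[W\lambda^N]|\le2\sqrt{\gamma t}.$$

For $0<\lambda<\gamma$ we have $|\lambda^N-\gamma^N|\le\gamma$. Therefore

$$|\mathbf E[W\lambda^N]|\le\epsilon:=4\sqrt{\gamma t}\qquad(0<\lambda\le2^{-1/\tau_0}).\tag{17}$$

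On the strip $0\le\operatorname{Re}z\le1$, define

$$\phi(z)=\mathbf E\big[W\,2^{-N\sin(\pi z/2)/\tau_0}\big].$$

The sine has nonnegative real part there. So $\phi$ is continuous, analytic in the interior, and bounded by $\sqrt2$. On the line $\operatorname{Re}z=1$ the sine is real and at least 1, so $|\phi|\le\epsilon$ by (17). Hadamard's three-lines theorem gives $|\phi(x)|\le\sqrt2\,\epsilon^x$ for $0\le x\le1$.

Take $x=\tau_0/(16t)$. Since $(1-2^{-y})^2\le y$ for $y\ge0$ and $\sin(\pi x/2)\le2x$, the Cauchy–Schwarz inequality gives

$$|1-\phi(x)|^2\le2\,\mathbf E[2xN/\tau_0]\le\tfrac14.$$

Thus $\epsilon^x\ge2^{-3/2}$, which rearranges to $t\ge\frac1{24}\tau_0\log(1/\epsilon)$.

If $t\le\gamma^{-1/2}$, then $\epsilon\le4\gamma^{1/4}$. Otherwise $t>\gamma^{-1/2}\ge\frac12\tau_0\sigma_0^{-1/12}$. In both cases $t\ge c'\tau_0\log(1/\sigma_0)$ for an absolute constant $c'>0$, provided $c$ is small. Making $c$ smaller if necessary, this bound exceeds $\tau_0$, and so $t=\mathbf EN$. ∎
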